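\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\nat{{\mathbb N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ans}{\mathtt{answer}}
\newcommand{\exit}{\mathtt{exit}}
\newcommand{\adv}{\mathrm{adv}}

\begin{document}

\title{Multi-Objective Reachability for Branching MDPs\\ under Global Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of reaching each of $k$ target types in a Branching
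Markov Decision Process (BMDP), ordered or not, under \emph{global}
strategies, which see the whole tree generated so far. Etessami and Martinov
solved the almost-sure and limit-sure problems for strategies that see only
the ancestors of a node. They conjectured that for global strategies the two
problems coincide, and that essentially their limit-sure algorithm, which is
polynomial for fixed $k$, decides both.

We prove the first half of the conjecture and refute the second. If the
supremum probability of reaching all targets is $1$, then a deterministic
global strategy attains it. Whether this is the case can be decided in
polynomial time for $k\le 2$. It is EXPTIME-complete for every fixed
$k\ge 3$, and also when $k$ is part of the input.

We also treat quantitative questions. Under global strategies, the Pareto
curve for monotone boolean combinations of reachability objectives can be
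approximated within additive error $\epsilon$ in exponential time. With
$\epsilon$ given in binary, this is EXPTIME-hard for three targets. Whether
some strategy reaches all targets with probability greater than $3/7$ is
undecidable, for eight targets under global strategies and for five targets
under ancestor strategies.
\end{abstract}

\section{Introduction}

A Branching Markov Decision Process (BMDP) describes a population of entities
of finitely many types, evolving in generations. In each generation a
controller chooses an action for every entity. All entities are then replaced,
simultaneously and independently, by random offspring whose distribution
depends on the type and the action. The result is a random, possibly infinite,
family tree. If siblings are ordered, the model is called an Ordered BMDP
(OBMDP), and it can be read as a controlled stochastic context-free grammar
whose non-terminals are the types.

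There are two natural notions of strategy. A \emph{global} strategy bases its
choices on the entire tree up to the current generation. This is the usual
notion when a BMDP is regarded as a countable MDP, and it is the one used by
Etessami, Stewart and Yannakakis \cite{ESY18}. An \emph{ancestor} strategy
bases the choice at a node only on the path from the root to that node. For
reaching a single target the difference is immaterial, because every entity
should simply do its best to produce the target. With several targets, what
one entity should do depends on what the others have produced, and on what
they are still able to produce.

Etessami and Martinov \cite{EM20} studied the problem of reaching all of $k$
targets under ancestor strategies. They showed that \emph{almost-sure}
reachability (some strategy achieves probability $1$) differs from
\emph{limit-sure} reachability (the supremum probability is $1$), and they
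decided each in time $2^{O(k)}\cdot|\A|^{O(1)}$ for an OBMDP $\A$. For global
strategies they left both problems open and made a conjecture in two parts
\cite[footnote~1]{EM20}: that almost-sure and limit-sure reachability
coincide, and that essentially their limit-sure algorithm decides them. They
also left open the quantitative problems.

We settle the conjecture and determine the complexity for every number of
targets. The first part is true: under global strategies, limit-sure
reachability implies almost-sure reachability, by a deterministic strategy
that attends to boundedly many entities at a time
(Theorem~\ref{thm:equal}). The second part is false. The problem is in P for
$k\le2$ and in EXPTIME in general (Theorem~\ref{thm:alg}), but it is
EXPTIME-hard already for $k=3$ (Theorem~\ref{thm:hard}). By the time
hierarchy theorem, no algorithm at all solves it in polynomial time for three
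targets. To our knowledge even decidability was open for $k\ge2$.

The proofs rest on three ideas. First, the populations with value $1$ form an
upward-closed set, and any entity beyond a minimal such population can be
spent on an attempt at a target without risk. If no useful spare entity ever
appears, the process is in effect finite-state. Second, arbitrarily many
copies of a type can be replaced by exponentially many. Within a number of
generations bounded by the number of types, a large supply of copies exposes a
set of types inside which chance could keep it forever, and such a set is
worth no more than $2^k$ well-chosen entities. Third, the \emph{times} at which two random outcomes
become visible can encode any one of polynomially many tests. This lets three
targets enforce a faithful simulation of an alternating Turing machine.

For quantitative questions, we show that under global strategies the Pareto
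curve for monotone reachability objectives can be approximated in exponential
time, with matching hardness when the error is given in binary
(Theorem~\ref{thm:approx}). The exact problem, with a strict threshold, is
undecidable for both notions of strategy (Theorem~\ref{thm:undec}). In
particular, the quantitative decision problem posed in \cite{EM20} is
undecidable.

\medskip
\noindent\textbf{Related work.}
For one target, the equality of almost-sure and limit-sure reachability, and
polynomial-time algorithms for deciding it and for approximating the value,
are due to \cite{ESY18}. See \cite{EMSY19} for concurrent games. The
almost-sure strategy of \cite{ESY18} preserves one ``queen'' while
``workers'' make attempts at the target. Section~\ref{sec:equal} extends this
idea by letting a minimal winning population act as the queen.

The closest work on several targets with a central controller is that of
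Bonnet, Kiefer and Lin \cite{BKL14}. They decide almost-sure coverability for
probabilistic basic parallel processes, where a scheduler picks one process to
expand at each step. They too use a finite abstraction and run surplus
processes at no risk. In their model a process can be left waiting, so the
number of processes worth keeping can be read off the target set. In a BMDP
all entities must move in every generation, and bounding that number is the
main difficulty. In population control (see \cite{GMT24} and its references)
there is no branching, all agents receive the same action, and all must reach
the goal. Jon\'a\v{s} et al.\ \cite{JKKMR26} compare coordinated and
autonomous control of a given number of non-branching agents, for the expected
time of the first arrival.

For finite MDPs, multi-objective reachability is decidable exactly
\cite{EKVY08,RRS17}. Przyby{\l}ko and Skrzypczak \cite{PS16} proved a
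threshold problem undecidable for branching games with general regular tree
objectives. Theorem~\ref{thm:undec} needs only a conjunction of reachability
objectives. Our reductions use two familiar devices: one component for each
tape cell, as in \cite{MW08}, and the comparison of counters through products
of probabilities, which goes back to Freivalds \cite{Fre81}.

\medskip
\noindent\textbf{Organization of the paper.}
Section~\ref{sec:background} contains definitions and basic facts.
Section~\ref{sec:equal} proves that almost-sure and limit-sure reachability
coincide. Section~\ref{sec:alg} gives the algorithm, and
Section~\ref{sec:hard} the lower bound. Section~\ref{sec:quant} deals with
quantitative questions.

\section{Background}\label{sec:background}

\begin{definition}
A \textbf{Branching Markov Decision Process}, $\A$, consists of a finite set
$V$ of $n$ types, a finite non-empty set $\Gamma^X$ of actions for each
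$X\in V$, and a finite set of rules for each pair $(X,a)$ with
$a\in\Gamma^X$. A rule has the form $X\xrightarrow{p}\gamma$, where the
right-hand side $\gamma\in V^*$ may be empty and $p$ is a positive rational.
The probabilities of the rules of each pair $(X,a)$ sum to $1$.
\end{definition}

We write $|\A|$ for the bit length of $\A$. The \emph{dependency graph} has an
edge from $X$ to $Y$ if $Y$ occurs on the right-hand side of a rule of $X$.

A \emph{population} is a vector $\mu\in\nat^V$, thought of as a finite
collection of \emph{entities}. Populations are added and compared
coordinatewise, and $X$ also denotes the population with one entity of type
$X$. For $S\subseteq V$, a population \emph{meets} $S$ if some entity in it
has its type in $S$, and is \emph{over} $S$ if all do. A \emph{joint action}
$\alpha$ at $\mu$ gives an action to each entity. Each entity then
independently draws a rule for its action, and the right-hand sides together
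form the next population $\mu'$. The finitely many possible $\mu'$ are the
\emph{outcomes} of $\alpha$, and $\Ex_\alpha f$ is the expectation of
$f(\mu')$. The initial population is generation $0$.

A \emph{global strategy} maps the whole history (the trees generated so far,
with the actions taken) to a distribution on joint actions. Private random
memory adds no power, since it can be removed by conditioning on the history.
An \emph{ancestor strategy} \cite{EM20} chooses independently at each entity,
using only the types, actions and sibling positions on the path leading to it.
\emph{Strategies are global unless stated otherwise.} Our arguments for global
strategies apply whether or not the order of siblings is visible.

There are $k$ target types $t_q$, indexed by $q\in K$, and $Reach(t_q)$ is the
event that $t_q$ occurs in some generation. We write $Pr^\sigma_\mu$ for
probabilities under strategy $\sigma$ from population $\mu$, and $Pr^*_\mu$
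for the supremum over $\sigma$. We assume that targets are \emph{persistent}:
the only rule of $t_q$ is $t_q\xrightarrow{1}t_q$. This loses no generality.
Given an arbitrary target $T$, introduce a new persistent target, and add it
to every right-hand side and initial population containing $T$.

\medskip
\noindent\textbf{Example 1}
Let $M$ have two actions, $a$ and $b$, and take the rules
\[
S\xrightarrow{1}A\;B,\qquad A\xrightarrow{1/2}t_1,\quad
A\xrightarrow{1/2}t_2,\qquad B\xrightarrow{1}M,\qquad
M\xrightarrow{a}t_1,\quad M\xrightarrow{b}t_2 .
\]
Starting from $S$, generation $2$ consists of $M$ and one target. A global
strategy sees which one, and supplies the other. Every ancestor strategy
reaches both targets with probability exactly $1/2$. So the limit-sure
algorithm of \cite{EM20} cannot be used unchanged, even for $k=2$. \qed

\medskip
Our lower bounds also hold for the simple normal form of \cite{EM20}, in which
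each type either chooses one child, or draws at most one child at random, or
has two fixed children. To convert a BMDP, replace every generation by a block
of the same length for all types: one controlled step, one random step, and
then deterministic steps that unfold the right-hand side, padded by unary
rules. Choices are made only at the start of a block, with the same
information as before.

For $Q\subseteq K$ define
\begin{align*}
u_Q(\mu)&:=\inf_\sigma Pr^\sigma_\mu[\text{some }t_q,\ q\in Q,\text{ never occurs}],
& W_Q&:=\{\mu\in\nat^V\mid u_Q(\mu)=0\},\\
h_Q(\mu)&:=\inf_\sigma Pr^\sigma_\mu[\text{no }t_q,\ q\in Q,\text{ ever occurs}],
& P_Q&:=\{X\in V\mid h_Q(X)=0\}.
\end{align*}
Thus $W_K$ is the set of limit-sure winning populations. Note that
$W_\emptyset=\nat^V$ and $P_\emptyset=\emptyset$. We call the $t_q$ with
$q\in Q$ the \emph{$Q$-targets}. The \emph{goal set} of $u_Q$ consists of the
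populations containing all $Q$-targets, and that of $h_Q$ of those containing
at least one.

\begin{proposition}\label{prop:basic}
Let $v$ be $u_Q$ or $h_Q$, and let $G$ be its goal set.
\begin{enumerate}[label=(\arabic*.)]
\item $v(\mu)=\min_\alpha\Ex_\alpha v$, and $v(\mu+\nu)\le v(\mu)$.
\item If $f:\nat^V\to[0,1]$ vanishes on $G$, and $f(\mu)\le\Ex_\alpha f$ for
every $\mu$ and every joint action $\alpha$ at $\mu$, then $f\le v$.
\item $v(\mu+\nu)\ge v(\mu)\cdot h_Q(\nu)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $v_0$ be the indicator of the complement of $G$, and let
$v_{j+1}(\mu):=\min_\alpha\Ex_\alpha v_j$. By backward induction, $v_j(\mu)$
is the least probability of being outside $G$ in generation $j$. The process
never leaves $G$, so $v_j$ decreases to $v$. There are finitely many joint
actions and outcomes at $\mu$, so the recurrence passes to the limit. The
inequality in (1.) holds because the controller can ignore $\nu$.

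For (2.), we have $f\le v_0$, and hence $f\le v_j$ for all $j$.

For (3.), we show $v_j(\mu+\nu)\ge v(\mu)h_Q(\nu)$ by induction. If
$\mu+\nu\in G$, then $\mu\in G$ or $\nu$ contains a $Q$-target, which gives
the case $j=0$. A joint action at $\mu+\nu$ is a pair $(\alpha,\beta)$ with
independent outcomes. So by induction and (1.),
$\Ex_{(\alpha,\beta)}v_j\ge\Ex_\alpha v\cdot\Ex_\beta h_Q\ge v(\mu)h_Q(\nu)$.
\end{proof}

A joint action is \emph{$Q$-safe} if all its outcomes lie in $W_Q$. A type is
\emph{$Q$-live} if the dependency graph has a path, possibly of length $0$,
from it to a $Q$-target. Otherwise it is \emph{$Q$-dead}. A population is
$Q$-dead if all its entities are. Proposition~\ref{prop:basic} gives the
following facts.

\begin{enumerate}[label=(F\arabic*)]
\item $W_Q$ is upward closed, and $W_Q\subseteq W_{Q'}$ for $Q'\subseteq Q$.
Every $\mu\in W_Q$ has a $Q$-safe joint action. If from $\mu$ the controller
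can surely enter $W_Q$ within a bounded number of generations, then
$\mu\in W_Q$.
\item $h_Q(\nu)=0$ if and only if $\nu$ meets $P_Q$. If $\nu$ meets $P_Q$,
then for some joint action all outcomes meet $P_Q$. If it does not, then every
joint action has an outcome that does not meet $P_Q$.
\item If $\mu+\nu\in W_Q$ and $\nu$ does not meet $P_Q$, then $\mu\in W_Q$.
\item If $\nu$ is $Q$-dead, then so are all outcomes at $\nu$, and
$u_Q(\mu+\nu)=u_Q(\mu)$.
\end{enumerate}

We also use two standard results. By Dickson's lemma, every subset of
$\nat^V$ has finitely many minimal elements. In a finite MDP, the states from
which a given set can be reached almost surely are computable in polynomial
time from the transition graph alone, along with a deterministic memoryless
witness strategy \cite{BK08}.

\section{Limit-sure and almost-sure multi-target reachability coincide}
\label{sec:equal}

Call a finite downward-closed set $\cC$ of populations \emph{sufficient} if it
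contains $b+X$ for every $Q\subseteq K$, every minimal element $b$ of $W_Q$,
and every $X\in V$. A sufficient set exists by Dickson's lemma.

We associate with $\cC$ a finite MDP, $\cM_\cC$. Its states are the pairs
$(Q,\mu)$ with $Q\subseteq K$ and $\mu\in\cC$, where $Q$ lists the targets
still wanted. A \emph{step} from $(Q,\mu)$ has three stages, which formally
pass through intermediate states.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The controller picks a joint action $\alpha$ at $\mu$.
\item An outcome $\mu'$ is drawn as in $\A$, and
$Q':=\{q\in Q\mid\mu'(t_q)=0\}$.
\item The controller picks $\mu''\in\cC$ with $\mu''\le\mu'$, discarding the
other entities. The new state is $(Q',\mu'')$.
\end{enumerate}
The states with $Q=\emptyset$ are \emph{final}.

\begin{theorem}\label{thm:equal}
Let $\cC$ be sufficient. For every population $\mu$, the following are
equivalent.
\begin{enumerate}[label=(\arabic*.),itemsep=0pt]
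\item $Pr^*_\mu[\bigcap_{q\in K}Reach(t_q)]=1$.
\item For some $\mu_0\in\cC$ with $\mu_0\le\mu$, the final states of $\cM_\cC$
can be reached almost surely from $(K,\mu_0)$.
\item Some deterministic global strategy $\sigma$ has
$Pr^\sigma_\mu[\bigcap_{q\in K}Reach(t_q)]=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (3.) implies (1.). To get (3.) from (2.), follow a deterministic
witness strategy for $\cM_\cC$, and give fixed arbitrary actions to discarded
entities and their descendants. We prove that (1.) implies (2.).

Call a state $(Q,\rho)$ \emph{good} if $\rho\in W_Q$. Call a step from it
\emph{good} if its joint action is $Q$-safe and its new state is good. A good
state has a $Q$-safe joint action. Every outcome $\mu'$ of such an action can
be completed to a good step, by keeping a minimal element of $W_Q$ below
$\mu'$.

\begin{lemma}\label{lem:progress}
From every good state $(Q,\rho_0)$ with $Q\ne\emptyset$, some sequence of good
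steps leads to a state $(Q',\rho')$ with $Q'\subsetneq Q$.
\end{lemma}

\begin{proof}
Suppose not. Let $\cR$ be the set of $\rho$ such that $(Q,\rho)$ can be
reached from $(Q,\rho_0)$ by one or more good steps. No outcome of a $Q$-safe
action at a member of $\cR\cup\{\rho_0\}$ contains a $Q$-target. In
particular, no member of $\cR$ does. Let $\cD$ be the set of minimal elements
of $W_Q$ that lie in $\cR$. It is finite and non-empty.

We first show that \emph{$\cR$ contains no population $b+X$ with $b$ minimal
in $W_Q$ and $X$ $Q$-live}. Otherwise, choose one for which the distance $d$
from $X$ to the $Q$-targets in the dependency graph is least. Then $d\ge1$,
and some rule of $X$ produces a type $Y$ at distance $d-1$. Give $X$ the
action of that rule, and give $b$ a $Q$-safe joint action. The combined action
is $Q$-safe, since $W_Q$ is upward closed. One of its outcomes is at least
$b'+Y$, for some minimal $b'\in W_Q$. As $\cC$ is sufficient,
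$b'+Y\in\cR$, contrary to the choice of $d$.

Now let $\mu'$ be an outcome of a $Q$-safe action at some $b\in\cD$, and let
$b'\le\mu'$ be minimal in $W_Q$. Then $b'\in\cD$. Also $\mu'-b'$ is $Q$-dead,
since a $Q$-live entity in it could be kept along with $b'$. So $\mu'$ belongs
to
\[
\cD^*:=\{b+\nu\mid b\in\cD,\ \nu\text{ is $Q$-dead}\}.
\]

Let $\delta$ be the minimum of $\Ex_\alpha u_Q$ over all $b\in\cD$ and all
joint actions $\alpha$ at $b$ that are not $Q$-safe, with $\delta:=1$ if there
are none. This is a minimum of finitely many positive numbers, so $\delta>0$.
Define $f:=\delta$ on $\cD^*$ and $f:=u_Q$ elsewhere. Since
$\cD^*\subseteq W_Q$, we have $f\ge u_Q$. Since members of $\cD^*$ contain no
$Q$-target, $f$ vanishes on the goal set of $u_Q$.

We check the other hypothesis of Proposition~\ref{prop:basic}(2.). For
$\rho\notin\cD^*$ we have $f(\rho)=u_Q(\rho)\le\Ex_\alpha u_Q\le\Ex_\alpha f$.
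Let $(\alpha,\beta)$ be a joint action at $b+\nu\in\cD^*$. If $\alpha$ is
$Q$-safe at $b$, all outcomes lie in $\cD^*$, and
$\Ex_{(\alpha,\beta)}f=\delta$. If it is not, then by (F4),
\[
\Ex_{(\alpha,\beta)}f\ \ge\ \Ex_{(\alpha,\beta)}u_Q\ =\ \Ex_\alpha u_Q\ \ge\ \delta .
\]
Hence $f\le u_Q$. But on $\cD$ we have $f=\delta$ and $u_Q=0$, a
contradiction.
\end{proof}

Let $\mu\in W_K$, and let $\mu_0\le\mu$ be minimal in $W_K$. From
$(K,\mu_0)$, let the controller choose uniformly among the safe joint actions
in stage (i), and uniformly among the good new states in stage (iii). The
resulting finite Markov chain stays among good states, and every good step has
positive probability. By Lemma~\ref{lem:progress}, a final state is reachable
from every good state. So one is reached almost surely.
\end{proof}

\section{Algorithm for deciding
$Pr^*_\mu[\bigcap_{q\in K}Reach(t_q)]\stackrel{?}{=}1$}\label{sec:alg}

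To turn Theorem~\ref{thm:equal} into an algorithm we need an explicit
sufficient set, which Dickson's lemma does not provide. Let $r\le|\A|$ bound
both the number of actions of a type and the number of rules of an action, and
put
\[
N:=2^k(2r^2)^n .
\]

\begin{figure}[ht]
\begin{enumerate}[label=\Roman*.,itemsep=0pt]
\item If $k\le2$, let $\cC$ be the set of populations with at most three
entities. Otherwise let $\cC:=\{0,\ldots,N+1\}^V$.
\item Construct the transition graph of $\cM_\cC$.
\item Compute the set $F$ of states from which the final states can be reached
almost surely.
\item \textbf{Output} ``yes'' if and only if $(K,\mu_0)\in F$ for some
$\mu_0\le\mu$.
\end{enumerate}
\caption{Algorithm for almost-sure, equivalently limit-sure, multi-target
reachability under global strategies.}\label{fig:alg}
\end{figure}

\begin{theorem}\label{thm:alg}
Given a BMDP $\A$, a population $\mu$ and $k$ targets, the algorithm in
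Figure~\ref{fig:alg} decides whether
$Pr^*_\mu[\bigcap_{q\in K}Reach(t_q)]=1$. It runs in exponential time, and in
polynomial time if $k\le2$. If the answer is ``yes'', it yields a
deterministic global strategy that achieves probability $1$. The answer
depends only on which rules are present, and not on their probabilities.
\end{theorem}

\begin{proof}
We must show that $\cC$ is sufficient. The three lemmas below are stated for
$W_K$. Since $K$ is an arbitrary set of targets, they apply equally to each
$W_Q$.

Call $Z\subseteq V$ a \emph{trap} if for every $X\in Z$ and every
$a\in\Gamma^X$, some rule of $(X,a)$ has its right-hand side over $Z$. The
first lemma says that a population over a trap, however large, can be replaced
by $2^k$ entities.

\begin{lemma}\label{lem:trap}
Let $Z$ be a trap, and let $\cF:=\{Q\subseteq K\mid Z\cap P_Q\ne\emptyset\}$.
Let $\lambda=\sum_{Q\in\cF}\lambda_Q$, where each population $\lambda_Q$ meets
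$P_Q$. If $\mu+\nu\in W_K$ for some $\nu$ over $Z$, then
$\mu+\lambda\in W_K$.
\end{lemma}

\begin{proof}
Let $\cW$ be the set of populations $\rho$ such that $\rho+\nu\in W_K$ for
some $\nu$ over $Z$. It has two properties.

First, the controller can stay in $\cW$. Indeed, let $(\alpha,\beta)$ be
$K$-safe at $\rho+\nu$. As $Z$ is a trap, $\beta$ has an outcome $\nu'$ over
$Z$. Every outcome $\rho'$ of $\alpha$ satisfies $\rho'+\nu'\in W_K$, and so
lies in $\cW$.

Second, $\cW\subseteq W_Q$ for every $Q\notin\cF$. This follows from (F1) and
(F3), because a population over $Z$ does not meet $P_Q$.

Fix $\epsilon>0$ and play from $\mu+\lambda$ as follows. Keep the descendants
of $\mu$ in $\cW$. Control the descendants of each $\lambda_Q$ so that they
produce some $Q$-target with probability at least $1-\epsilon$. With
probability at least $1-2^k\epsilon$, there is a first generation in which all
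of them have succeeded. Let $Q^*$ index the targets still missing then. No
$Q^*$-target has occurred, so $Q^*\notin\cF$. The current descendants of $\mu$
therefore lie in $W_{Q^*}$, and the controller switches to a strategy under
which they produce all $Q^*$-targets with probability at least $1-\epsilon$.
Thus $u_K(\mu+\lambda)\le(2^k+1)\epsilon$ for every $\epsilon>0$.
\end{proof}

\begin{lemma}\label{lem:cutoff}
If $\mu+M\cdot X\in W_K$ for some $M\in\nat$, then $\mu+N\cdot X\in W_K$.
Hence a minimal element of $W_K$ has at most $N$ entities of each type.
\end{lemma}

\begin{proof}
Let $N_j:=2^k(2r^2)^{n-j}$. Then $N_0=N$, and $N_j\ge2^k+r^2N_{j+1}$ for
$j<n$. We describe how to play from $\mu+N\cdot X$ for $n$ generations. In
generation $j$ the controller keeps track of three disjoint parts of the
population: the descendants $\mu_j$ of $\mu$, a \emph{supply}, and a
collection of \emph{reserves}. Other entities are ignored. It also maintains a
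set $S_j\subseteq V$ and an imaginary population $\nu_j$ such that:
\begin{itemize}[itemsep=0pt]
\item the supply has at least $N_j$ entities of every type in $S_j$;
\item $\nu_j$ is over $S_j$, and $\mu_j+\nu_j\in W_K$.
\end{itemize}
Initially the supply is $N\cdot X$, there are no reserves, $S_0:=\{X\}$, and
$\nu_0:=M\cdot X$. In generation $j<n$ the controller does three things.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item It takes a $K$-safe joint action $(\alpha,\beta)$ at $\mu_j+\nu_j$, and
plays $\alpha$ on $\mu_j$.
\item For each $Y\in S_j$ and each $Q$ with $Y\in P_Q$, it moves one entity of
type $Y$ from the supply to a new reserve. From now on it controls that
reserve so that it meets $P_Q$ in every generation, which is possible by (F2).
\item For each $Y\in S_j$, at least $r^2N_{j+1}$ entities of type $Y$ remain
in the supply. It gives each action $a\in\Gamma^Y$ to $rN_{j+1}$ of them.
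Their offspring form the next supply.
\end{enumerate}
Whatever the outcome, for each pair $(Y,a)$ in (iii) some rule is drawn at
least $N_{j+1}$ times. Fix such a rule and call its right-hand side
$\gamma_j(Y,a)$. Let $S_{j+1}$ be the set of types occurring in these
right-hand sides. Let $\nu_{j+1}$ be the outcome of $\beta$ in which every
entity with type $Y$ and action $a$ is replaced by $\gamma_j(Y,a)$. Both
invariants then hold for $j+1$.

Consider any play of these $n$ generations. The sets $S_0\cup\cdots\cup S_j$,
for $0\le j\le n$, are non-empty subsets of $V$, so they cannot all be
different. Hence for some $j<n$,
\[
S_{j+1}\ \subseteq\ Z:=S_0\cup\cdots\cup S_j .
\]
The set $Z$ is a trap: if $Y\in S_i$ with $i\le j$, then for every action $a$
the right-hand side $\gamma_i(Y,a)$ is over $S_{i+1}\subseteq Z$. In
generation $j+1$ we have $\mu_{j+1}+\nu_{j+1}\in W_K$ with $\nu_{j+1}$ over
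$Z$. Moreover, for every $Q$ with $Z\cap P_Q\ne\emptyset$ there is a separate
reserve that meets $P_Q$. By Lemma~\ref{lem:trap}, the real population of
generation $j+1$ lies in $W_K$.

So the controller surely enters $W_K$ within $n$ generations, and (F1)
completes the proof.
\end{proof}

\begin{lemma}\label{lem:two}
If $k\le2$, then every minimal element of $W_K$ has at most $k$ entities.
\end{lemma}

\begin{proof}
The case $k=0$ is trivial, and the case $k=1$ follows from (F2), since
$u_{\{q\}}=h_{\{q\}}$. Let $K=\{1,2\}$, write $P_q$ for $P_{\{q\}}$, and put
$U:=P_1\cup P_2$. Every population in $W_K$ meets both $P_1$ and $P_2$. In the
other direction:
\begin{enumerate}
\item[(*)] a population with an entity in $P_1$ and a different entity in
$P_2$ lies in $W_K$.
\end{enumerate}
Let $\mu\in W_K$. We find at most two entities of $\mu$ that form a member of
$W_K$. By (*) we may assume that $\mu=X+\nu$, where $X\in P_1\cap P_2$ and
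$\nu$ does not meet $U$.

Let $U_0:=U$. Let $U_{j+1}$ consist of $U_j$ and the types having an action
all of whose right-hand sides meet $U_j$. Then $Z:=V-\bigcup_jU_j$ is a trap.

Suppose first that $\nu$ is over $Z$. If $\nu$ does not meet $P_K$, then
$X\in W_K$ by (F3). Otherwise $\nu$ has an entity $Y\in P_K$. The family $\cF$
of the trap $Z$ is then $\{K\}$, and Lemma~\ref{lem:trap} gives
$X+Y\in W_K$.

Otherwise, let $\tau\ge1$ be least such that $\nu$ has an entity
$Y\in U_\tau$. We play from $X+Y$. By the definition of the $U_j$, and by
(F2), the controller can ensure that the descendants of $Y$ in generation
$\tau$ meet $U$. For the descendants $\mu_j$ of $X$, $0\le j<\tau$, it
maintains an imaginary population $\nu_j$ that does not meet $U_{\tau-1-j}$
and satisfies $\mu_j+\nu_j\in W_K$. It starts with $\nu_0:=\nu$. In generation
$j$ it takes a $K$-safe $(\alpha,\beta)$ at $\mu_j+\nu_j$ and plays $\alpha$.

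If $j<\tau-1$, then $\beta$ has an outcome that does not meet $U_{\tau-2-j}$,
and this serves as $\nu_{j+1}$. If $j=\tau-1$, then by (F2), for each
$q\in\{1,2\}$, $\beta$ has an outcome $\nu'$ that does not meet $P_q$. Since
$\mu_\tau+\nu'\in W_K$, the population $\mu_\tau$ meets $P_q$. So $\mu_\tau$
meets both $P_1$ and $P_2$, while a descendant of $Y$ lies in $U$. By (*) and
(F1), $X+Y\in W_K$.
\end{proof}

By Lemmas~\ref{lem:cutoff} and~\ref{lem:two}, the set $\cC$ of step I.\ is
sufficient. Theorem~\ref{thm:equal} now gives correctness and the witness
strategy. The algorithm never reads the rule probabilities.

For $k\le2$, the MDP $\cM_\cC$ has polynomially many states, joint actions and
outcomes. In general it has $2^k(N+2)^n$ states $(Q,\mu)$. Up to permuting
entities of the same type, a joint action is given by one count for each pair
$(X,a)$, and an outcome by one count for each rule. Each count is at most
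$N+1$, so there are at most $(N+2)^{|\A|}$ of either. As $\log N$ is
polynomial in $|\A|$, the running time is exponential.
\end{proof}

\section{Hardness of deciding
$Pr^*_\mu[\bigcap_{q\in K}Reach(t_q)]\stackrel{?}{=}1$ for three targets}
\label{sec:hard}

A \emph{game machine} is a one-tape Turing machine, with alphabet $\Sigma$,
whose non-halting states are \emph{existential} or \emph{random}. In state
$p$, reading $x$, it has two transitions $\delta_0(p,x)$ and $\delta_1(p,x)$,
each giving a new state, a symbol to write and a head move. The transition is
chosen by a player in existential states and by a fair coin in random states.
We may assume that the initial state $p_0$ is non-halting and that its two
transitions agree. Let $\omega$ be the maximum probability of accepting a
given input $w$.

EXPTIME equals alternating polynomial space \cite{CKS81}. Add a step counter
to an alternating machine and make its universal states random. This gives,
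for every language $\mathcal{L}\in\mathrm{EXPTIME}$, a game machine that uses
$s=\mathrm{poly}(|w|)$ cells, always halts within $L=2^{\mathrm{poly}(|w|)}$
steps, and has $\omega=1$ if and only if $w\in\mathcal{L}$.

\begin{theorem}\label{thm:hard}
For every fixed $k\ge3$, and also when $k$ is part of the input, almost-sure
(equivalently, limit-sure) reachability of $k$ targets under global strategies
is EXPTIME-complete. In particular, it is not in P for $k=3$.
\end{theorem}

\begin{proof}
Membership is Theorem~\ref{thm:alg}. For hardness it suffices to take $k=3$,
since further targets can be produced at the start. Fix a game machine and an
input, with $s$ and $L$ as above. We build a BMDP in which one entity holds
each tape cell and one holds the head. The controller may rewrite the cells
freely, but at every step it risks being examined on one of them.

A \emph{test} is a triple $(l,R,c)$ with $1\le l\le s$,
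$R\subseteq\Sigma\times\Sigma$ and $c\in\{0,1\}$. It asks whether the previous
and current symbols of cell $l$ form a pair in $R$. The bit $c$ serves only to
make two copies of each question. Number the tests $1,\ldots,m$, where
$m=2s\cdot2^{|\Sigma|^2}$, and put
\[
d_1(j):=2j,\qquad d_2(j):=2(m+1-j),\qquad \theta:=\frac{1}{2L}.
\]
Besides the targets $t_1,t_2,t_3$, the BMDP has the following types.

\medskip\noindent
\emph{Coins} $C^q_d$, for $q\in\{1,2\}$ and $1\le d\le2m$. For $d\ge2$,
$C^q_d$ becomes $C^q_{d-1}$. The type $C^q_1$ becomes $t_q$ or $t_3$, each
with probability $1/2$. We call these \emph{$q$-coins}, and say that the coin
\emph{shows} the target that it becomes.

\medskip\noindent
\emph{Cells} $B(l,y^-,y)$, where $l$ is a position and $y^-,y\in\Sigma$ are
the previous and current symbols. For each $z\in\Sigma$, the action
$\mathtt{write}_z$ turns the cell into $B(l,y,z)$. For each test $j=(l,R,c)$
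with $(y^-,y)\in R$, the cell also has the action $\ans_j$. This draws $i$
uniformly from $\{1,\ldots,m\}-\{j\}$ and replaces the cell by
$C^1_{d_1(i)}\,C^2_{d_2(i)}$. If it is played in generation $g'$, then the
$q$-coin shows its target in generation
\begin{equation}\label{eq:show}
g'+1+d_q(i).
\end{equation}

\noindent
\emph{Examiners} $E_{j,d}$, for a test $j$ and $0\le d\le2m$. The action
$\mathtt{wait}$ turns $E_{j,d}$ into $E_{j,d+1}$ if $d<2m$, and into
$t_1\,t_2$ if $d=2m$. For $q\in\{1,2\}$ and $d=d_q(j)-1$ there is also the
action $\exit_q$, which replaces the examiner by the two targets other than
$t_q$.

\medskip\noindent
\emph{Heads} $H(p,i,x,b)$, where $p$ is a non-halting state, $i$ a position,
$x$ the symbol claimed to be there, and $b\in\{0,1\}$. Let
$\delta_b(p,x)=(p',x',\Delta)$. The \emph{requirements} of this head are
$R_i:=\{(x,x')\}$ and, for $l\ne i$, $R_l:=\{(y,y)\mid y\in\Sigma\}$. Its
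actions are the pairs $(y,b')\in\Sigma\times\{0,1\}$. Under each action, with
probability $\theta$ the head becomes $E_{j,0}$, where $j$ is uniform among
the $2s$ tests $(l,R_l,c)$. With probability $1-\theta$ it does the following:
\begin{itemize}[itemsep=0pt]
\item if $p'$ is rejecting, or $i+\Delta$ is off the tape, it leaves no
offspring;
\item otherwise, if $p'$ is accepting, it becomes $t_1\,t_2\,t_3$;
\item otherwise it becomes $H(p',i+\Delta,y,b'')$, where $b''=b'$ if $p'$ is
existential, and $b''$ is a uniform random bit if $p'$ is random.
\end{itemize}

Finally, let $w_1\cdots w_s$ be the initial tape. The start type becomes
$H(p_0,1,w_1,0)$ together with the cells $B(l,w_l,w_l)$, $1\le l\le s$. For a
fixed machine, this BMDP can be constructed in time polynomial in $|w|$.

\begin{lemma}\label{lem:exam}
Suppose that generation $g-1$ consists of a head and $s$ cells, that its joint
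action has been chosen, and that the head becomes $E_{j,0}$.
\begin{enumerate}[label=(\arabic*.),itemsep=0pt]
\item If $\ans_j$ is available to a cell of generation $g$, then the
controller can surely reach all three targets.
\item If $\ans_j$ was not played in generation $g-1$, and is available to no
cell of generation $g$, then every strategy misses a target with conditional
probability at least $(4m)^{-s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The action $\exit_q$ can be played only in generation $e_q:=g+d_q(j)-1$.

(1.) Play $\ans_j$ in generation $g$, and let $i\ne j$ be the number drawn.
Then $d_q(i)\le d_q(j)-2$ for $q=1$ or for $q=2$. By (\ref{eq:show}), that
coin shows its target by generation $e_q$. Let the examiner play $\exit_q$
whenever it is available and $t_q$ is already present, and wait otherwise. If
it exits, all three targets occur. If it never exits, then the early coin
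showed $t_3$, and the examiner ends by producing $t_1$ and $t_2$.

(2.) We designate one result for each random draw of a cell or coin, from
generation $g-1$ on. An action $\ans_{j'}$ with $j'\ne j$ is to draw $j$. It
is played in generation $g-1$ or later, so by (\ref{eq:show}) its $q$-coin
shows in generation $g+d_q(j)=e_q+1$ or later. The action $\ans_j$ is to draw
a fixed $i$ with $|i-j|=1$. It is played in generation $g+1$ or later, so its
$q$-coin also shows no earlier than generation $(g+2)+(d_q(j)-2)=e_q+1$.

Thus the target shown by any $q$-coin is drawn after the joint action of
generation $e_q$ has been chosen. We designate $t_3$ for it if $\exit_q$ was
played, and $t_q$ if not.

Suppose that all draws have their designated results. If $\exit_q$ is played,
then $t_q$ never occurs. If neither exit is played, then $t_3$ never occurs.
Each designation is determined before its draw. There are at most $s$ draws by
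cells, each as designated with conditional probability at least $1/m$, and at
most $2s$ draws by coins, each as designated with conditional probability
$1/2$. This gives the bound.
\end{proof}

\begin{lemma}\label{lem:sim}
If $\omega=1$, then the controller can surely reach all three targets from the
start type. In any case, every strategy misses a target with probability at
least
\[
\frac{1-\omega}{8Ls\,(4m)^s}.
\]
\end{lemma}

\begin{proof}
Let $\omega=1$. The controller simulates the machine faithfully. It sees $b$,
so it knows the next configuration. It writes that configuration on the cells,
gives the head the true next scanned symbol, and makes optimal existential
choices. If no examiner appears, the machine accepts and all targets occur. If
an examiner for $(l,R_l,c)$ appears, then the last two symbols of cell $l$
form a pair in $R_l$, and Lemma~\ref{lem:exam}(1.) applies.

Now fix any strategy. Call a generation containing a head \emph{faulty} if,
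in its joint action, some cell $B(l,y^-,y)$ answers a test, or plays
$\mathtt{write}_z$ with $(y,z)\notin R_l$. If the head's claimed symbol is
wrong, the generation is necessarily faulty. Hence, until the first fault or
examiner, the head and cells follow a computation of the machine, with fair
coins in random states.

Toss in advance the $L$ coins of bias $\theta$ that decide whether the head
becomes an examiner in its first $L$ steps. With probability
$(1-\theta)^L\ge1/2$, none of them says so. Conditioned on this, the
probability of accepting without a fault is at most $\omega$. So with
probability at least $(1-\omega)/2$, the play either reaches a first faulty
generation, or rejects without a fault.

After such a rejection only the $s$ cells remain. With probability at least
$4^{-s}$, all coins that they ever create show $t_3$, and $t_1$ is missed.

In the first faulty generation, let $l$ be an offending cell. If it answers a
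test $(l,R,c)$, put $j:=(l,R_l,1-c)$. If it writes, put $j:=(l,R_l,0)$. With
probability $\theta/(2s)=1/(4Ls)$ the head becomes $E_{j,0}$. Only cell $l$
can ever play $\ans_j$. It has not done so, and in the next generation it
either no longer exists or holds a pair outside $R_l$. By
Lemma~\ref{lem:exam}(2.), a target is then missed with probability at least
$(4m)^{-s}$.

In both cases the conditional probability of missing a target is at least
$1/(4Ls(4m)^s)$.
\end{proof}

By Lemma~\ref{lem:sim}, the start type lies in $W_K$ if and only if
$\omega=1$. This proves hardness. The last assertion holds because
$\mathrm{P}\ne\mathrm{EXPTIME}$.
\end{proof}

\section{Further cases: quantitative multi-objective reachability}
\label{sec:quant}

\subsection{Approximating
$\stackrel{?}{\exists}\sigma:\ \bigwedge_iPr^\sigma_\mu[\varphi_i]\ge p_i$}

A \emph{monotone objective} is a formula built from the events $Reach(t_q)$ by
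unions and intersections. We use two published results.

The first concerns a finite MDP with $d$ sets of states and $d$ rational
thresholds. One can decide whether a single strategy reaches each set with
probability at least its threshold, and construct such a strategy, in time
polynomial in the size of the MDP and the thresholds and exponential in $d$
(\cite{EKVY08}; see also \cite{RRS17}).

The second is due to Goldwasser, Kalai and Rothblum \cite{GKR15}. Every
language in P has a public-coin interactive proof with perfect completeness
and soundness $1/2$, whose verifier runs in polynomial time and logarithmic
space.

\begin{theorem}\label{thm:approx}
There is an exponential-time algorithm that, given a BMDP, a population $\mu$,
monotone objectives $\varphi_1,\ldots,\varphi_d$, and rationals
$p_1,\ldots,p_d$ and $\epsilon\in(0,1)$ in binary, does one of the following:
\begin{itemize}[itemsep=0pt]
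\item it returns a global strategy $\sigma$ with
$Pr^\sigma_\mu[\varphi_i]\ge p_i-\epsilon$ for all $i$; or
\item it correctly reports that no global strategy has
$Pr^\sigma_\mu[\varphi_i]\ge p_i$ for all $i$.
\end{itemize}
This task is EXPTIME-hard, even for the single objective of reaching three
targets.
\end{theorem}

Running the algorithm on all points of a grid of mesh $\epsilon$ in $[0,1]^d$
approximates the Pareto curve within $2\epsilon$, still in exponential time.

\begin{proof}
Let $p_{\min}$ be the least rule probability. An entity of a $\{q\}$-live type
can be steered along a shortest path to $t_q$, succeeding with probability at
least $p_{\min}^n$. Put
$\ell:=\lceil p_{\min}^{-n}\rceil\cdot\lceil\log_2(k/\epsilon)\rceil$. Then
$\ell$ independent attempts all fail with probability at most $\epsilon/k$.

To \emph{normalize} a pair $(Q,\rho)$, first remove from $Q$ each $q$ such
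that $\rho$ contains $t_q$, or contains at least $k\ell$ entities of one
$\{q\}$-live type. We say that such a $q$ is \emph{credited}. Then delete from
$\rho$ all entities that are dead for the new $Q$. A type with at least
$k\ell$ entities is dead for the new $Q$, so afterwards every type has fewer
than $k\ell$ entities.

Let $\cN$ be the finite MDP on normalized pairs whose step is a generation of
$\A$ followed by normalization. It starts from the normalization of $(K,\mu)$.
Counting as in Theorem~\ref{thm:alg}, $\cN$ and its transition probabilities
can be written down in exponential time. In $\cN$, evaluate $\varphi_i$ on the
set of indices that are eventually credited. By monotonicity this is a
reachability objective. So we can decide in exponential time whether
$(p_1,\ldots,p_d)$ is achievable in $\cN$, and find a strategy if it is.

Any strategy for $\A$ can be imitated in $\cN$, by sampling the descendants of
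deleted entities privately. If $t_q$ occurs in the imitated play, then $q$ is
credited. Indeed, either $t_q$ is seen at a normalization, or it descends from
a deleted entity. That entity was $\{q\}$-live, so $q$ had been credited when
it was deleted. Hence a vector achievable in $\A$ is achievable in $\cN$.

Conversely, play a strategy for $\cN$ on the entities of $\A$ that have not
been deleted. When $q$ is credited on account of $k\ell$ entities of one type,
these entities are deleted, and we steer $\ell$ of them towards $t_q$. There
are enough for all $q$. Each $q$ is credited at most once, so with probability
at least $1-\epsilon$ all credited targets occur. Each objective thus loses at
most $\epsilon$.

For hardness, pad the inputs $w$ of a language $\mathcal{L}\in\mathrm{EXPTIME}$
to exponential length, which gives a language in P, and take the verifier of
\cite{GKR15}. With a counter in place of the padding, it uses space
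$\mathrm{poly}(|w|)$ and time $2^{\mathrm{poly}(|w|)}$. Regard the prover's
bits as existential choices and the public coins as random choices. We obtain
a game machine with $\omega=1$ for $w\in\mathcal{L}$ and $\omega\le1/2$
otherwise. By Lemma~\ref{lem:sim}, the two cases are distinguished by taking
$p_1=1$ and $\epsilon=1/(32Ls(4m)^s)$, which has polynomially many bits.
\end{proof}

\subsection{$\stackrel{?}{\exists}\sigma:\
Pr^\sigma_X[\bigcap_{q\in K}Reach(t_q)]>p$}

\begin{theorem}\label{thm:undec}
It is undecidable whether, given a BMDP and a start type, some strategy
reaches all targets with probability greater than $3/7$. This holds
\begin{enumerate}[label=(\arabic*.),itemsep=0pt]
\item for ancestor strategies, with five targets, and
\item for global strategies, with eight targets.
\end{enumerate}
\end{theorem}

\begin{proof}
A \emph{program} is a finite directed graph with an initial vertex and a
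different, final vertex. It acts on two integer counters $x,y$, initially $0$.
Each edge has a guard, which is $x=0$, $y=0$ or \emph{true}, and an update
$(a,b)\in\{-1,0,1\}^2$. A path from the initial vertex is \emph{valid} if each
guard holds just before the update of its edge.

It is undecidable whether a valid path reaches the final vertex, by Minsky's
encoding \cite{Min67} of two counters $i,j$ as $x=2^i3^j$ with $y=0$. To
recall why, repeat ``subtract $c$ from $x$ and add $c'$ to $y$'' and require
$x=0$. Then transfer $y$ back to $x$ in the same way, and require $y=0$. For
$x\ge0$ this can be done validly just when $c$ divides $x$, and it multiplies
$x$ by $c'/c$. Non-divisibility is checked by subtracting a guessed non-zero
remainder, checking divisibility, and adding the remainder back. By adding
idle loops, we may assume that every vertex has an outgoing edge.

\medskip\noindent
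(1.) The targets are $x^+,x^-,y^+,y^-,z$. For each update $(a,b)$ there is a
\emph{token} type $D_{a,b}$, which is replaced by a random set of targets.
Independently, it \emph{omits} $x^\pm$ with probability $2^{\pm a}/4$, omits
$y^\pm$ with probability $2^{\pm b}/4$, and omits $z$ with probability $1/4$.

Each vertex is a type, and the initial vertex is the start type. The final
vertex produces all targets. Any other vertex has one action for each outgoing
edge $e$. With probability $1/2$ this action produces the endpoint of $e$ and
the token for the update of $e$. With probability $1/2$ it \emph{checks} $e$,
which means that it produces all targets but one. The omitted target is $z$ if
the guard is \emph{true}, is uniform in $\{x^+,x^-\}$ if the guard is $x=0$,
and is uniform in $\{y^+,y^-\}$ if the guard is $y=0$.

Suppose that the vertex entities have followed a path $\pi$ of length $j$,
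whose updates sum to $(x,y)$. The $j$ tokens all omit $x^\pm$ with probability
$4^{-j}2^{\pm x}$, all omit $y^\pm$ with probability $4^{-j}2^{\pm y}$, and
all omit $z$ with probability $4^{-j}$. An ancestor strategy does not see what
the tokens produce. So a check of $e$ now misses a target with probability
$\kappa(\pi,e)\,4^{-j}$, where $\kappa(\pi,e)$ is $1$, $(2^x+2^{-x})/2$ or
$(2^y+2^{-y})/2$, according to the guard. Thus $\kappa=1$ if the guard holds,
and $\kappa\ge5/4$ if it does not.

Let $F(\pi)$ be the infimum of the conditional probability of missing a
target, given that $\pi$ has been followed. Then $F(\pi)=0$ if $\pi$ ends in
the final vertex, and otherwise
\[
F(\pi)=\min_e\Big[\tfrac12\kappa(\pi,e)4^{-j}+\tfrac12F(\pi e)\Big].
\]
Put $\adv(\pi):=\frac47\,4^{-j}-F(\pi)$. At non-final vertices this gives
\[
\adv(\pi)=\max_e\Big[\tfrac12\big(1-\kappa(\pi,e)\big)4^{-j}+\tfrac12\adv(\pi e)\Big].
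\]
Since $\adv(\pi e)\le\frac17\,4^{-j}$, an edge whose guard fails contributes
at most $(-\frac18+\frac1{14})4^{-j}<0$. Therefore:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\adv(\pi)>0$ if $\pi$ ends in the final vertex;
\item if the guard of $e$ holds and $\adv(\pi e)>0$, then $\adv(\pi)>0$;
\item if $\adv(\pi)>0$ and $\pi$ ends in a non-final vertex, then some edge
$e$ whose guard holds has $\adv(\pi e)\ge2\,\adv(\pi)$.
\end{enumerate}
As $\adv$ is bounded, (iii) cannot be applied forever. So the empty path has
positive $\adv$ if and only if a valid path reaches the final vertex. Positive
$\adv$ for the empty path means exactly that some strategy reaches all targets
with probability greater than $3/7$.

\medskip\noindent
(2.) A global strategy would see what the tokens produce. We therefore delay
the tokens, and let the controller win outright if it sees the output of one.
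Add three targets $z',f,f'$, and change the BMDP as follows.
\begin{itemize}[itemsep=0pt]
\item In each generation a token stays unchanged with probability $1/4$, and
otherwise \emph{fires}. On firing it produces targets as before.
Independently, it omits $z'$ with probability $1/4$, and it produces exactly
one of $f,f'$, chosen uniformly.
\item The action for an edge $e$ produces the next vertex and a token with
probability $1/2$. With probability $3/7$ it checks $e$, producing all eight
targets except the one specified before. With probability $1/14$ it produces
all targets except $z$ and $z'$.
\item Every non-final vertex has two further actions, which produce all
targets except $f$, and all targets except $f'$, respectively. The final
vertex produces all eight targets.
\end{itemize}
If a token has fired and a vertex entity is still present, the controller
surely wins, because $f$ or $f'$ is present. Let $F(\pi)$ now be the value of
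$u_K$ at the population consisting of the endpoint of $\pi$ and its $j$
unfired tokens. Every token fires almost surely, and its output is independent
of its firing time. Hence each further action misses a target with probability
$2^{-j}$. Omitting $z$ and $z'$ misses one with probability
$2\cdot4^{-j}-16^{-j}$. None of the $j$ tokens fires in the current generation
with probability $4^{-j}$. By Proposition~\ref{prop:basic}(1.), at a non-final
vertex $F(\pi)$ is the minimum of $2^{-j}$ and of
\[
\tfrac37\kappa(\pi,e)4^{-j}+\tfrac1{14}\big(2\cdot4^{-j}-16^{-j}\big)
+\tfrac12\,4^{-j}F(\pi e)
\]
over the outgoing edges $e$. Define $\adv$ as before. The terms in $16^{-j}$
cancel, and
\[
\adv(\pi)=\max\Big\{\tfrac47\,4^{-j}-2^{-j},\ \
\max_e\,4^{-j}\Big[\tfrac37\big(1-\kappa(\pi,e)\big)+\tfrac12\adv(\pi e)\Big]\Big\}.
\]
The first term is negative. For an edge whose guard fails, the bracket is at
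most $-\frac3{28}+\frac1{14}<0$. So (i)--(iii) hold again, and the conclusion
is the same.
\end{proof}

We do not know the least number of targets for which
Theorem~\ref{thm:undec} holds, and we have not addressed the approximation of
Pareto curves under ancestor strategies.

\end{document}
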